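# Online Learning of Diverse Rankings with Off-Topic Clicks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search engine that does not know the topic of a query should display a diverse list. Magureanu, Proutiere, Isaksson and Zhang study this problem for $N$ items sorted into $M$ topics and lists of $L$ items, and obtain regret $O((N-L)\log T)$. They motivate their model by the rarity of off-topic clicks, and analyze it assuming that such clicks never occur. We determine what happens when off-topic click-through rates are only bounded by $\varepsilon$. Regret linear in $N$ remains achievable as long as the gap $\Delta$ exceeds roughly $\varepsilon^2$, and no further. Below this threshold, the worst-case coefficient of $\log(T)/\Delta$ climbs a staircase,
$$N,\quad N^2+\varepsilon N^3,\quad N^3,\quad N^4+\varepsilon N^5,\quad N^5,\quad\dots,\quad N^L,$$
with one step each time $\Delta$ falls below a power of $\varepsilon$. The difference between odd and even steps comes from the signs in Bonferroni's inequalities. We prove the lower bounds and give one algorithm that matches all of them. For fixed $L$ and $M>(L+1)^2$, this determines the minimax regret up to logarithmic factors, uniformly in $N$, $T$ and $\varepsilon$.

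## 1 Introduction

The same query can mean different things to different users, so a good list of answers covers several topics. Magureanu et al. [1] model this as a bandit problem. Each user has a hidden topic $m$, drawn from an unknown distribution $\phi$. She scans the list and clicks on the first item she finds relevant, and item $k$ is relevant to her with unknown probability $\theta_{km}$. The items are partitioned into known sets $\mathcal N_1,\dots,\mathcal N_M$, one per topic.

The second assumption of [1] is introduced as "$\theta_{km}\approx0$ if $k\notin\mathcal N_m$". The analysis then takes $\theta_{km}=0$. In a music catalog, however, a listener looking for jazz will occasionally click on a blues album. We ask how far the guarantee of [1] extends under the assumption as first stated.

**Assumption ($\varepsilon$-separation).** $\theta_{km}\le\varepsilon$ whenever $k\notin\mathcal N_m$.

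Off-topic clicks change the reward of a list by $O(\varepsilon)$, and the model still has only $O(NM)$ parameters. The first fact suggests that trouble begins at gaps of order $\varepsilon$. The second suggests that a suitable algorithm keeps the regret linear in $N$ at every gap. Both guesses are wrong. For $1\le r\le L$, define
$$
D_r=\begin{cases}N^r+\varepsilon N^{r+1}&\text{if $r$ is even and }r<L,\\ N^r&\text{otherwise,}\end{cases}
\qquad
\bar\Delta_r=\begin{cases}1&\text{if }r=1,\\ \varepsilon^r&\text{if }r\ge2.\end{cases}
$$
We show that for gaps between $\bar\Delta_{r+1}$ and $\bar\Delta_r$, the best possible regret is $(D_r/\Delta)\log T$ in the worst case. We also show that the minimax regret is
$$
\Psi(T)=\max_{1\le r\le L}\ \min\Big\{\bar\Delta_rT,\ \sqrt{D_rT}\Big\}.
$$
Both statements hold up to logarithms and constants depending on $L$ and $M$. The upper bounds hold for every $M$. The threshold $\varepsilon^2$ is already sharp with three topics, and the whole staircase is present when $M>(L+1)^2$, for any partition of the items.

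**Paper organization and contributions.** Section 2 defines the model. Section 3 presents the algorithm LOR (Learning with Off-topic Relevance) and its regret bound, which is proved in the appendix. Section 4 proves the matching lower bound, and Section 5 works out examples. LOR serves to show that the lower bound is tight. It knows $\varepsilon$ and $T$, and we make no claim about its computational efficiency.

### 1.1 Related Work

**Cascading Bandits.** With one topic, the model is the cascading bandit of [2, 3], whose minimax regret is $\tilde\Theta(\sqrt{NT})$ [4]. The first step of our lower bound ($r=1$) is therefore known, and is included for completeness. Hidden topics with $\varepsilon=0$ are the subject of [1], whose lower bound is also linear in $N$.

**Diverse Rankings and Submodular Bandits.** Ranked bandits [5] allow arbitrary populations, but compete only with a $1-1/e$ fraction of the optimum. The diverse cascade model of [6] assumes that the topic coverage of the items is known. For general submodular rewards, [7] proves bounds that interpolate between $T^{2/3}$ and $\sqrt{\binom NLT}$. The hard instances there are set functions specified directly, with no topic structure.

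**Planted Sets and Moment Matching.** The closest lower bound technique is to plant a set that can be detected only when all its elements are played together. Chen, Han and Wang [8] use it to obtain $\sqrt{N^dT}$ regret for adversarial combinatorial bandits with a link function of degree $d$. Chen and Moitra [9] construct mixtures of $O(q^2)$ product distributions that first differ from a product distribution at order $q$. Kwon et al. [10] obtain lower bounds of the same kind for reward-mixing MDPs. Case II of our lower bound is a rescaled construction of this type, and Lemma 4.3 is a variant of the construction in [9].

**Novelty of the Results.** These works do not address nearly separated components. Moreover, rescaling their constructions gives only the terms $N^r$, which is not the right answer. The terms $\varepsilon N^{r+1}$ come from a different mechanism, in which a rare topic is masked by the off-topic clicks of other users. This mechanism works only for even $r$. Our upper bound shows that there is no third source of difficulty.

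## 2 Preliminaries

### 2.1 Model

Fix $N\ge L\ge2$, $\varepsilon\in(0,1]$ and the partition. Let $h(k)$ be the topic of item $k$, and let $\Theta_\varepsilon$ be the compact set of $\varepsilon$-separated instances $\lambda=(\phi,\theta)$.

In each of $T\ge2$ rounds, the learner displays $L$ distinct items in some order. A topic $m\sim\phi$ is drawn, and the items are independently relevant with probabilities $\theta_{km}$. The learner observes only the position of the first relevant item, if any. The probability that a set $S$ contains a relevant item is
$$\mu(S)=1-\sum_m\phi_m\prod_{k\in S}(1-\theta_{km}).$$
This does not depend on the order, so we often identify a list with its set of items. Let $\mu^\star=\max_{|S|=L}\mu(S)$. The regret $R_\lambda(T)$ is the expected sum of $\mu^\star-\mu(S)$ over the displayed lists. The *gap* of $\lambda$ is the smallest positive value of $\mu^\star-\mu(S)$, or $\infty$ if there is none.

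The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $L$ and $M$. We write $A+j$ for $A\cup\{j\}$.

### 2.2 Moments

For a set $A$ of items, define
$$\theta_{Am}=\prod_{k\in A}\theta_{km},\qquad w_m(A)=\phi_m\theta_{Am},\qquad p(A)=\sum_mw_m(A).$$
The *moment* $p(A)$ is the probability that all items of $A$ are relevant. The items of $A\cap\mathcal N_m$ are off-topic for every topic other than $m$, so
$$0\le p(A)-w_m(A)\le\varepsilon^{|A\cap\mathcal N_m|}.\tag{1}$$

Let $\nu(j|B)=\sum_m\phi_m\theta_{jm}\prod_{k\in B}(1-\theta_{km})$. This is the probability that $j$ is clicked when the items ahead of it are those of $B$, and $\nu(j|B)\le p(j)$. Expanding products gives, for any $j\in A$,
$$\mu(S)=\sum_{\emptyset\ne A\subseteq S}(-1)^{|A|+1}p(A),\qquad p(A)=\sum_{B\subseteq A\setminus\{j\}}(-1)^{|B|}\nu(j|B).\tag{2}$$
Hence every moment inside a list can be estimated by reordering that list, which does not change its reward.

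## 3 The LOR Algorithm and its Regret

### 3.1 Two Kinds of Probes

Suppose that rewards are needed to accuracy $\varepsilon^d$. We can afford to estimate all moments of order less than $d$. It turns out that about $N^{d-1}$ further measurements control all the remaining moments, with one exception. A set of $d$ rarely clicked items of one topic may have a large moment that no other measurement reveals.

Such a moment enters the reward with sign $(-1)^{d+1}$. When $d$ is even, it can only make a list worse than it looks, so an optimistic algorithm need not search for it. When $d$ is odd, it can make a list better, and up to $N^d$ sets must be checked. Each check is cheaper by a factor $\varepsilon$, because clicks on rarely clicked items have small variance. LOR accordingly uses *full* probes and *light* probes.

### 3.2 Detailed Implementation

**Confidence set.** LOR maintains a set $\mathcal C\subseteq\Theta_\varepsilon$. For a list $S$, let $U(S)$ be the largest value of $\mu(S)$ over $\mathcal C$, and let $W(S)$ be the difference between the largest and smallest values. An item $j$ is *light* if $p(j)\le4\varepsilon$ for every instance in $\mathcal C$. If $\mathcal C$ becomes empty, LOR plays arbitrarily.

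**Levels.** Let $C_0,C_1$ be sufficiently large constants depending on $L$ and $M$, and put $K=C_0\log(2N)\ge2^L$. A *level* is a number $\gamma\in\{1/2,1/4,\dots\}$. Its *accuracy* is $\eta=\gamma/K$. Its *order* $d(\gamma)$ is the least $d\in\{2,\dots,L\}$ with $\varepsilon^d\le\eta$, or $L+1$ if there is none.

**Probes.** To *measure* $A\subseteq S$ at level $\gamma$, take an item $j\in A$ and a bound $v$ on $p(j)$. For each $B\subseteq A\setminus\{j\}$, display $S$ with $B$ first and $j$ next, for $\lceil C_1(v+\eta)\eta^{-2}\log T\rceil$ rounds. Estimate $p(A)$ from these rounds using (2). Keep in $\mathcal C$ only the instances whose moment is within $\eta/2$ of the estimate.

- A *full probe* of $S$ measures every nonempty $A\subseteq S$, with $v=1$.
- A *light probe* measures a single set $A$, using a light item $j\in A$ and $v=4\varepsilon$.

> **Algorithm 1: LOR.** Set $\mathcal C=\Theta_\varepsilon$. Repeat the following episode until round $T$.
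>
> 1. Choose $S$ maximizing $U(S)$, and record $U_0=U(S)$. If $W(S)\le1/T$, display $S$ in all remaining rounds.
> 2. Let $\gamma$ be the level with $\gamma<W(S)\le2\gamma$, and let $d=d(\gamma)$.
> 3. **If $d=L+1$:** make a full probe of $S$ at level $\gamma$.
> 4. **If $d\le L$ is odd:** if some $d$-subset of $S$ contains a light item and has never been measured at level $\gamma$, make a light probe of it at level $\gamma$. Otherwise make a full probe of $S$ at level $\gamma$.
> 5. **If $d\le L$ is even:** make a full probe of $S$ at level $\gamma$. Then, while $U(S)\ge U_0-\gamma$ and $d(\gamma/2)=d$, halve $\gamma$ and make a full probe of $S$ at the new level.

### 3.3 Regret under LOR

**Theorem 3.1.** *Let $1\le r\le L$ and $0<g\le1/2$. If $r<L$, assume that $g\ge K\varepsilon^{r+1}$. For every $\lambda\in\Theta_\varepsilon$ with gap $\Delta$, the regret of LOR satisfies*
$$R_\lambda(T)\lesssim\frac{D_r}{g}\,\log^4(N/g)\,\log T+gT\,\mathbf 1[\Delta\le8g].$$

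The parameters $r$ and $g$ appear only in the analysis. Taking $g=\Delta/9$ gives regret $O\big((D_r/\Delta)\log^4(N/\Delta)\log T\big)$ whenever $\Delta\ge9K\varepsilon^{r+1}$ or $r=L$.

*Sketch of proof.* A list probed at level $\gamma$ is within $4\gamma$ of optimal. So a full probe costs regret $O(K^2\log(T)/\gamma)$, and a light probe costs $\varepsilon$ times as much. The main task is to count full probes. Proposition A.1 shows that along any sequence of probed lists, all but about $N^{d-1}$ are predictable from their predecessors. For even $d$ the prediction is one-sided, and for odd $d$ it also uses the light probes. The complete proof is in Appendix A.

## 4 Regret Lower Bound

Policies may know $\varepsilon$, the partition and $T$. A policy is *uniformly good* if $R_\lambda(T)=o(T^a)$ for all $a>0$ and all $\lambda\in\Theta_\varepsilon$. By Theorem 3.1 with $r=L$, LOR is uniformly good.

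**Theorem 4.1.** *Let $M>(L+1)^2$ and $N\ge2LM$, and fix any partition. There is $\kappa>0$, depending only on $L$, such that the following hold for all $1\le r\le L$ and $0<\Delta\le\kappa\bar\Delta_r$.*

*(a) Some $\lambda_0\in\Theta_\varepsilon$ has a unique optimal set and gap in $[\Delta,4\Delta]$, and every uniformly good policy satisfies*
$$\liminf_{T\to\infty}\frac{R_{\lambda_0}(T)}{\log T}\gtrsim\frac{D_r}\Delta.$$

*(b) For every policy and every $T$, $\ \sup_{\lambda\in\Theta_\varepsilon}R_\lambda(T)\gtrsim\min\{\Delta T,\ D_r/\Delta\}$.*

*For $r=1$, both claims hold for every $M$. For $r=2$, they hold for every $M\ge3$ with $N^2$ in place of $D_2$.*

**Corollary 4.2.** *If $M>(L+1)^2$ and $N\ge2LM$, then for every partition, $\varepsilon\in(0,1]$ and $T\ge2$,*
$$\Psi(T)\ \lesssim\ \inf_{\text{policies}}\ \sup_{\lambda\in\Theta_\varepsilon}R_\lambda(T)\ \lesssim\ \Psi(T)\log^5(NT).$$

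*Proof.* For the lower bound, apply Theorem 4.1(b) with $\Delta=\kappa\min\{\bar\Delta_r,\sqrt{D_r/T}\}$ for each $r$.

For the upper bound, if $T<N$ then $\Psi(T)=T$ and there is nothing to prove. Otherwise let $r$ be the largest index with $\sqrt{D_r/T}\le\bar\Delta_r$. Then $\Psi(T)\ge\sqrt{D_rT}$. If $r<L$, maximality also gives $\Psi(T)\ge\varepsilon^{r+1}T$. Put
$$g=\max\big\{\sqrt{D_r/T},\ K\varepsilon^{r+1}\mathbf 1[r<L]\big\},$$
so that $gT\le K\Psi(T)$ and $D_r/g\le\Psi(T)$. If $g>1/2$, use $R_\lambda(T)\le T$. Otherwise apply Theorem 3.1. ∎

### 4.1 Proof of Theorem 4.1

We first show that a few topics can produce any small symmetric pattern of moments.

**Lemma 4.3.** *Let $q\ge1$ and $|\rho_1|,\dots,|\rho_q|\le44^{-q}$. There is a random vector $Y\in[-1,1]^q$, taking at most $(q+1)^2$ values, such that $\mathbb E\prod_{i\in J}Y_i=\rho_{|J|}$ for every nonempty $J\subseteq\{1,\dots,q\}$.*

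*Proof.* Draw $\beta$ uniformly among the points $\beta_l=l/q$, $0\le l\le q$, and draw independent fair signs $\sigma_1,\dots,\sigma_q$. Set $Y_i=\beta\sigma_i$ if all earlier signs are $+1$, and $Y_i=0$ otherwise. This vector takes at most $(q+1)^2$ values. Averaging over $\sigma_{\max J}$ shows that $\mathbb E\prod_{i\in J}Y_i=0$. Each diagonal point $(\beta_l,\dots,\beta_l)$ has mass at least $2^{-q}/(q+1)\ge4^{-q}$.

Let $\Lambda_l(x)=\sum_{j=0}^qa_{lj}x^j$ be the Lagrange polynomials for the nodes $\beta_l$. Add the signed mass $y_l=\sum_{j\ge1}a_{lj}\rho_j$ to the $l$-th diagonal point. Since $\sum_l\beta_l^j\Lambda_l(x)=x^j$, we have $\sum_ly_l=0$ and $\sum_ly_l\beta_l^j=\rho_j$ for $1\le j\le q$. Finally,
$$\sum_j|a_{lj}|\le\frac{2^qq^q}{l!\,(q-l)!}\le(4e)^q.$$
Hence $|y_l|\le4^{-q}$, and all masses remain nonnegative. ∎

**The base instance.** Let topic 1 have the most items, so $|\mathcal N_1|\ge N/M\ge2L$. Items outside $\mathcal N_1$ are never relevant. Fix $S_0\subset\mathcal N_1$ with $|S_0|=L$, and put $H=10L\Delta$.

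Each of the three cases below specifies an integer $q\le L$, a number $v\in\{1,\varepsilon\}$, a rate $\alpha\le1/(4L)$, and a set of *active* topics of total probability at least $1/2$. Topics that are not mentioned have probability zero and rates zero. In the base instance $\lambda_0$, for every active topic, the items of $S_0$ have rate $\alpha+4\Delta$ and the other items of $\mathcal N_1$ have rate $\alpha$.

**The alternatives.** For each set $G=\{k_1<\dots<k_q\}\subseteq\mathcal N_1\setminus S_0$, the instance $\lambda_G$ changes the rate of $k_i$ on each active topic $m$ to $\alpha+b_i(m)$. The perturbations will satisfy
$$\sum_{m\text{ active}}\phi_m\prod_{i\in J}b_i(m)=\begin{cases}0&\text{if }0<|J|<q,\\(-1)^{q+1}H&\text{if }|J|=q.\end{cases}\tag{3}$$

*Case I: $r=1$.* Take $q=1$, $v=1$ and $\alpha=1/(4L)$. Only topic 1 is active, with $\phi_1=1$ and $b_1(1)=H$.

*Case II: $r\ge2$.* Take $q=r$, $v=1$ and $\alpha=\varepsilon/(4L)$. Topic 1 is not active. It has probability $1/2$ and gives rate $1/(4L)$ to every item of $\mathcal N_1$. Apply Lemma 4.3 with
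$$\rho_j=0\quad(j<q),\qquad\rho_q=(-1)^{q+1}\,2H/\alpha^q.$$
For each value $y$ of $Y$, use one active topic with probability $\mathbb P[Y=y]/2$ and $b_i=\alpha y_i$. When $r=2$, we may instead take $Y=\pm(x,-x)$ with a fair sign and $x=\sqrt{2H}/\alpha$, so three topics suffice.

*Case III: $r$ even and $r<L$.* Take $q=r+1$, $v=\varepsilon$ and $\alpha=\varepsilon/(4L)$. Topic 1 is active but rare: $\phi_1=\psi:=2^qH$ and $b_i(1)=1/2$ for all $i$. Apply Lemma 4.3 with
$$\rho_j=-\frac{\psi}{(1-\psi)(2\alpha)^j}\quad(j<q),\qquad\rho_q=0.$$
For each value $y$ of $Y$, use one active topic with probability $(1-\psi)\mathbb P[Y=y]$ and $b_i=\alpha y_i$. For $|J|<q$, these topics cancel the contribution $\psi2^{-|J|}$ of topic 1. For $|J|=q$, the sum is $\psi2^{-q}=H$. This is the sign required in (3) because $q$ is odd.

In Cases II and III, $\max_j|\rho_j|$ is at most $\Delta/\varepsilon^r$ times a function of $L$. So for small $\kappa$, Lemma 4.3 applies. We can also ensure that $4\Delta\le\alpha$ and $H\le v/(32L)$ in all three cases. In Cases II and III, the off-topic rates lie in $[0,2\alpha]\subseteq[0,\varepsilon]$. Hence all the instances belong to $\Theta_\varepsilon$.

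The quantity $vN^q$ equals $N$, $N^r$ and $\varepsilon N^{r+1}$ in the three cases. We choose a case with $vN^q\ge D_r/2$. For the last claim of the theorem we choose Case II, and read $N^2$ for $D_2$ below.

**Rewards.** Under $\lambda_0$ all rates are at most $1/(2L)$, so any product of at most $L$ factors $1-\theta_{km}$ is at least $1/2$. Replacing an item outside $S_0$ by a missing item of $S_0$ therefore increases the reward by at least $\frac12\cdot4\Delta\cdot\frac12=\Delta$. The increase is at most $4\Delta$ if the replaced item is in $\mathcal N_1$. Thus $S_0$ is the unique optimal set, and the gap lies in $[\Delta,4\Delta]$.

Let $\alpha_k$ be the rate of item $k$ on the active topics under $\lambda_0$. Expanding in the $b_i$ and using (3) gives, for every set $A$,
$$\mu_G(A)=\mu_0(A)+H\,\mathbf 1[G\subseteq A]\prod_{k\in A\setminus G}(1-\alpha_k).\tag{4}$$
In particular $\mu_G(S_0)=\mu_0(S_0)$. Under $\lambda_G$, the list formed by $G$ and $L-q$ items of $S_0$ has reward at least
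$$\mu_0(S_0)-4q\Delta+H/2\ \ge\ \mu_G(S_0)+\Delta.$$

**Information.** The probability of a click in a given position is the difference between the values of $\mu$ on two consecutive prefixes. By (4), a list that does not contain $G$ produces the same feedback distribution under $\lambda_0$ and $\lambda_G$.

For a list that contains $G$, the probability of each outcome changes by at most $H$. Under $\lambda_0$, each displayed item of $\mathcal N_1$ is clicked with probability at least $v/(16L)\ge2H$, and no click occurs with probability at least $1/2$. Other items are never clicked under either instance. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence shows that one such round contributes $O(\Delta^2/v)$.

Let $Z$ count the rounds in which the displayed set is not $S_0$. Then $R_{\lambda_0}(T)\ge\Delta\,\mathbb E_0Z$. There are $\binom{|\mathcal N_1|-L}{q}\gtrsim N^q$ sets $G$. A list contains at most $2^L$ of them, and $S_0$ contains none. By the chain rule and averaging over $G$, some $G$ satisfies
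$$\mathrm{KL}(\mathbb P_0\|\mathbb P_G)\lesssim\frac{\Delta^2\,\mathbb E_0Z}{vN^q}\lesssim\frac{\Delta\,R_{\lambda_0}(T)}{D_r}.$$

The Bretagnolle–Huber inequality [11, Theorem 14.2] states that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$. With $E=\{Z\ge T/2\}$, it yields a constant $C=C(L,M)$ such that
$$R_{\lambda_0}(T)+\max_GR_{\lambda_G}(T)\ \ge\ \frac{\Delta T}4\exp\Big(-\frac{C\Delta R_{\lambda_0}(T)}{D_r}\Big).\tag{5}$$
For a uniformly good policy, the left side is $o(T^a)$ for every $a>0$, and taking logarithms proves (a). For (b), either $R_{\lambda_0}(T)\ge D_r/(C\Delta)$, or the right side of (5) is at least $\Delta T/(4e)$. ∎

## 5 Examples

**Three topics.** In Case II with $r=2$, half of the users have topic 1, and the rest are split equally between topics 2 and 3. One planted item is slightly more attractive to topic 2 and slightly less attractive to topic 3. The other planted item is the reverse. Neither looks unusual unless both are displayed, and together they cover more users.

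Theorems 3.1 and 4.1 then show that for every $M\ge3$ and $N\ge2LM$, the minimax regret is
$$\sqrt{NT}+\varepsilon^2T\qquad\text{for }N\le T\le N^2/\varepsilon^4,$$
up to logarithms.

**A fixed off-topic rate.** Fix any $\varepsilon>0$, however small, and let $M>(L+1)^2$. For $T\ge N^L/\varepsilon^{2L}$, $\Psi(T)$ has order $\sqrt{N^LT}$. In this range, treating every list as an unrelated arm is order optimal.

**A vanishing off-topic rate.** Let $\varepsilon=1/N$. Then $\Psi(T)$ has order $\sqrt{NT}$ for $N\le T\le N^5$. At each horizon $T=N^{3r}$ with $2\le r\le L$, it has order $T^{2/3}$.

## 6 Conclusion

We determined how far the linear dependence on $N$ obtained in [1] extends to approximately separated topics. It extends to gaps of about $\varepsilon^2$. Below that, the regret follows the staircase $D_r$ until the topic structure no longer improves its order. Three questions remain open here: the sharp dependence on $L$ and $M$, the height of the staircase when $M\le(L+1)^2$, and adaptation to an unknown $\varepsilon$.

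## Appendix A. Proof of Theorem 3.1

Primes denote quantities under a second instance $\lambda'$, and $\delta(A)=p'(A)-p(A)$. The following proposition is a counting bound in the spirit of the eluder dimension [12].

**Proposition A.1.** *Fix $\lambda\in\Theta_\varepsilon$, $2\le d\le L$, $\varepsilon^d\le\eta\le1$, and a sequence of lists $S_1,S_2,\dots$ At index $i$, call a set* known *if it is contained in one of $S_1,\dots,S_{i-1}$. Put $\zeta=\eta\log(2N)$.*

*All but $O(N^{d-1}\log(2/\eta))$ indices $i$ have the following property. Every nonempty subset of $S_i$ of size less than $d$ is known. Moreover, for every $\lambda'\in\Theta_\varepsilon$ with $|\delta(A)|\le\eta$ on all known sets:*

*(a) If $d$ is even, then $\mu'(S_i)-\mu(S_i)\le O(\zeta)$.*

*(b) $|\mu'(S_i)-\mu(S_i)|\lesssim\zeta+\max_A|\delta(A)|$, where $A$ ranges over the $d$-subsets of $S_i$. If $\eta\le\varepsilon$, the maximum may be restricted to sets containing an item $k$ with $p(k)<3\varepsilon$. An empty maximum is zero.*

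### A.1 A Counting Lemma

Part (i) below is the determinant argument behind barycentric spanners [13]. Part (ii) is the girth argument behind greedy graph spanners [14].

**Lemma A.2.** *Let $0<\eta\le1$.*

*(i) Consider a sequence in $[0,1]^n$. Suppose that no term is a linear combination, with coefficients in $[-2,2]$, of $n$ vectors chosen among the earlier terms and $\eta e_1,\dots,\eta e_n$. Then the sequence has length at most $n\log_2(n/\eta)$.*

*(ii) Consider a sequence of edges of a bipartite graph on $V\ge2$ vertices, with weights in $[\eta^2,4]$. Suppose that no edge has its ends joined by a path of at most $2\lceil\log_2V\rceil$ earlier edges, each of at least half its weight. Then the sequence has length $O(V\log(2/\eta))$.*

*Proof.* (i) Start from the basis $\eta e_1,\dots,\eta e_n$. Each term has a coordinate of absolute value more than 2 in the current basis. Exchanging it for the corresponding basis vector more than doubles the absolute determinant. That determinant starts at $\eta^n$ and never exceeds $n^n$.

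(ii) Split the edges into $O(\log(2/\eta))$ dyadic weight classes. Within a class, the edges are distinct and form no cycle of length at most $2\lceil\log_2V\rceil$. If a class had at least $2V$ edges, repeatedly deleting vertices of degree at most 2 would leave a nonempty graph of minimum degree at least 3. A breadth-first search to depth $\lceil\log_2V\rceil$ in that graph would find more than $V$ distinct vertices, which is impossible. ∎

### A.2 Proof of Proposition A.1

A nonempty set is *pure* if it lies in one topic. It is *nearly pure* if it is not pure but becomes pure when one item is removed. Otherwise it is *spread*, and then each topic misses at least two of its items. An item is *alone* in a set if no other item of the set has its topic.

Put $V=2N^{d-1}$ and $\ell=2\lceil\log_2V\rceil$, so that $\ell\eta\lesssim\zeta$. A pure $d$-set $A\subseteq\mathcal N_m$ is *strong* if $w_m(A)\ge16\ell\eta$, and *weak* otherwise. It is *heavy* if $p(k)\ge3\varepsilon$ for all $k\in A$. Finally, let
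$$\bar p(A)=p(A)+\eta,\qquad z_j=(p(j),\theta_{j1},\dots,\theta_{jM})\in[0,1]^{M+1}.$$

For each nearly pure or strong $d$-set $A$, fix a decomposition $A=B+j$ with $B\subseteq\mathcal N_m$ and $j\in\mathcal N_s$. View $A$ as the edge $(B,j)$ of a bipartite graph $\mathcal G_{ms}$ between $(d-1)$-sets and items. Its weight is $\bar p(B)\bar p(j)$ if $m\ne s$, and $w_m(A)$ if $m=s$. For each spread $d$-set $A$ in which some item is alone, fix a decomposition $A=B+j$ with $j$ alone.

**(i) Regular indices.** Call $i$ *regular* if $S=S_i$ satisfies the following conditions. None of them involves $\lambda'$.

- **(C1)** Every nonempty subset of $S$ of size less than $d$ is known.
- **(C2)** Let $\emptyset\neq B\subseteq S\cap\mathcal N_m$ with $w_m(B)>\eta$, and let $j\in S\setminus B$. Then $B^\circ+j$ is known for some $B^\circ\subseteq\mathcal N_m\setminus\{j\}$ with $|B^\circ|=|B|$ and $w_m(B^\circ)\ge w_m(B)/2$.
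- **(C3)** For each nearly pure or strong $d$-subset of $S$, the ends of its edge are joined in its graph by a path of at most $\ell$ known edges, each of at least half its weight.
- **(C4)** Let $B+j$ be a spread $d$-subset of $S$, decomposed as above. Then $z_j$ is a combination, with coefficients in $[-2,2]$, of $M+1$ vectors chosen among $\eta e_1,\dots,\eta e_{M+1}$ and the $z_{j^\circ}$ such that $h(j^\circ)=h(j)$ and $B+j^\circ$ is known.
- **(C5)** If $\eta\le\varepsilon$, then for each heavy weak $d$-subset $A$ of $S$ there is a known heavy weak $d$-set $A^\circ$ of the same topic with $\prod_{k\in A^\circ}p(k)\ge\frac12\prod_{k\in A}p(k)$.

For each irregular index, select one set that witnesses a violation. That set is known at all later indices. We count the witnesses condition by condition.

- For (C1), there are $O(N^{d-1})$ witnesses.
- For (C2), fix $(m,j,|B|)$. The weights $w_m(B)\in(\eta,1]$ of successive witnesses more than double. This gives $O(N\log(2/\eta))$ witnesses in total.
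- For (C3), apply Lemma A.2(ii) to each of the $M^2$ graphs.
- For (C4), apply Lemma A.2(i) to each pair $(B,h(j))$.
- For (C5), fix the topic. The products lie in $[\eta^d,1]$ and more than double.

So there are $O(N^{d-1}\log(2/\eta))$ irregular indices. From now on, fix a regular index and an instance $\lambda'$ as in the statement.

**(ii) Products within a topic.** Let $\emptyset\ne B\subseteq S\cap\mathcal N_m$ and $j\in S\setminus B$. We claim that
$$w_m(B)\,|\theta'_{jm}-\theta_{jm}|\lesssim\eta+\varepsilon^{|B|}.\tag{6}$$
This is clear if $w_m(B)\le\eta$. Otherwise take $B^\circ$ from (C2). By (1), $w_m$ and $w'_m$ differ by at most $\eta+\varepsilon^{|B|}$ on each of the known sets $B^\circ$ and $B^\circ+j$. The claim follows from the identity
$$w_m(B^\circ)(\theta'_{jm}-\theta_{jm})=(w'_m-w_m)(B^\circ+j)-\theta'_{jm}\,(w'_m-w_m)(B^\circ).$$

Let $\pi$ be a product of factors $\theta_{jm}$ or $1-\theta_{jm}$ over distinct items $j\in S\setminus B$. By (6),
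$$|w'_m(B)\pi'-w_m(B)\pi|\le|w'_m(B)-w_m(B)|+O(\eta+\varepsilon^{|B|}).\tag{7}$$
Now let $A\subseteq S\cap\mathcal N_m$ with $|A|\ge d$. Apply (7) to a subset $B$ of $A$ of size $d-1$, which is known. Together with (1), this gives
$$|w'_m(A)-w_m(A)|+|\delta(A)|\lesssim\eta+\varepsilon^{d-1}.\tag{8}$$

**(iii) Nearly pure sets.** We show that $|\delta(A)|\lesssim\zeta$ for every nearly pure $A\subseteq S$ with $|A|\ge d$. Write $A=B+j$ with $B\subseteq\mathcal N_m$ and $j\in\mathcal N_s$, where $s\ne m$.

If $|A|>d$, then (1) gives
$$\delta(A)=w_m(B)(\theta'_{jm}-\theta_{jm})+\theta'_{jm}\big(w'_m(B)-w_m(B)\big)+O(\varepsilon^d).$$
This is $O(\eta)$ by (6), (8) and $\theta'_{jm}\le\varepsilon$.

If $|A|=d$, then under either instance $p(A)=w_m(B)\theta_{jm}+w_s(j)\theta_{Bs}+O(\varepsilon^d)$, with $\theta_{jm}\le\varepsilon$ and $\theta_{Bs}\le\varepsilon^{d-1}$. The sets $B$ and $\{j\}$ are known. So by (1), both $w_m(B)$ and $w'_m(B)$ equal $\bar p(B)+O(\eta+\varepsilon^{d-1})$, and both $w_s(j)$ and $w'_s(j)$ equal $\bar p(j)+O(\eta+\varepsilon)$. Therefore
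$$\delta(A)=\bar p(B)\bar p(j)\,(x_B+y_j)+O(\eta),\qquad x_B=\frac{\theta'_{Bs}-\theta_{Bs}}{\bar p(B)},\quad y_j=\frac{\theta'_{jm}-\theta_{jm}}{\bar p(j)}.$$
The same formula holds for every known edge of $\mathcal G_{ms}$. On each edge of the path in (C3), the sum $x+y$ is thus $O\big(\eta/(\bar p(B)\bar p(j))\big)$. The alternating sum of these quantities along the path equals $x_B+y_j$. Hence $|\delta(A)|\lesssim\ell\eta\lesssim\zeta$.

**(iv) Spread sets.** We show the same bound for every spread $A\subseteq S$ with $|A|\ge d$. Removing mixture components by linear factors is a standard device in identifiability proofs (see [9]). Here we use only off-topic coordinates, so that every shift is at most $\varepsilon$.

Call a topic *repeated* if it has at least two items in $A$. To each repeated topic $m$, assign two items $k_m,k'_m\in A\setminus\mathcal N_m$, with no item used twice. If there are several repeated topics, order them cyclically and take two items of the next one. If there is only one, take any two items outside it.

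Set $c_{k_m}=\theta_{k_mm}$ and $c_{k'_m}=\theta'_{k'_mm}$, and set $c_k=0$ for the other items. All $c_k$ lie in $[0,\varepsilon]$. Define
$$P_m=\phi_m\prod_{k\in A}(\theta_{km}-c_k),\qquad P'_m=\phi'_m\prod_{k\in A}(\theta'_{km}-c_k).$$
Both vanish for repeated topics, and both are $O(\varepsilon^{|A|})$ for topics absent from $A$. Expanding $\sum_m(P'_m-P_m)$ in moments gives
$$\delta(A)=\sum_{m:\,|A\cap\mathcal N_m|=1}(P'_m-P_m)+O\Big(\varepsilon^{|A|}+\varepsilon\max_{A'\subsetneq A}|\delta(A')|\Big).\tag{9}$$

*Sets of size $d$.* Here $d\ge3$, and the error term in (9) is $O(\eta)$. If no item is alone, the sum is empty and we are done. Otherwise write $A=B+j$ as in (C4), and let $s=h(j)$. If exactly one topic $m$ is repeated, choose $k_m=j$. Make all other choices in the assignment depend only on $B$. Then the $c_k$ for $k\in B$ do not depend on $j$, and $c_j$ is either zero or a fixed coordinate of $z_j$.

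We claim that
$$\delta(B+j)=\langle\xi,z_j\rangle+O(\eta),\tag{10}$$
where $\xi$ has entries $O(1)$ and depends only on $B$, $s$, $\lambda$ and $\lambda'$.

By (1), the term of topic $s$ in (9) equals
$$p(j)\Big[\prod_{k\in B}(\theta'_{ks}-c_k)-\prod_{k\in B}(\theta_{ks}-c_k)\Big]+O(\eta),$$
which has the required form. Any other term belongs to a topic $m$ with a single item $k\in B$. It equals
$$p(k)\big[Q'(\theta'_{jm}-c_j)-Q(\theta_{jm}-c_j)\big]+O(\eta),\qquad Q=\prod_{a\in B\setminus\{k\}}(\theta_{am}-c_a),$$
where $|Q|,|Q'|\le\varepsilon^{d-2}$. It remains to eliminate $\theta'_{jm}$. Under either instance,
$$p(\{j,k\})=p(k)\theta_{jm}+p(j)\theta_{ks}+O(\varepsilon^2).$$
The pair $\{j,k\}$ is known because $d\ge3$. Hence
$$p(k)\theta'_{jm}=p(k)\theta_{jm}+p(j)(\theta_{ks}-\theta'_{ks})+O(\varepsilon^2+\eta).$$
After multiplication by $Q'$, the error is $O(\eta)$, and what remains is linear in $z_j$. This proves (10).

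The derivation used only that $h(j)=s$ and that the proper subsets of $B+j$ are known. So (10) holds with the same $\xi$ for each $j^\circ$ in (C4). Since $B+j^\circ$ is known, $|\langle\xi,z_{j^\circ}\rangle|\lesssim\eta$. Condition (C4) now yields $|\delta(A)|\lesssim\eta$.

*Larger sets.* Use induction on $|A|>d$. Each term of the sum in (9) is $O(\varepsilon^{|A|-1})=O(\eta)$. Every proper subset $A'$ satisfies $\varepsilon|\delta(A')|\lesssim\zeta$, by (C1), (8), step (iii) or the induction hypothesis. Hence $|\delta(A)|\lesssim\zeta$.

**(v) Strong sets.** Let $A=B+j\subseteq S\cap\mathcal N_m$ be strong, and put $w=w_m(A)\ge16\ell\eta$. Each edge $E$ of the path in (C3) has $w_m(E)\ge w/2$. By (1), it also has $|w'_m(E)-w_m(E)|\le2\eta$. So $w'_m(E)>0$ and
$$\big|\log\big(w'_m(E)/w_m(E)\big)\big|\le8\eta/w.$$
This logarithm is a sum of two terms, one for each end of $E$, because $w_m(B+j)=w_m(B)\theta_{jm}$. Taking the alternating sum along the path gives $|\log(w'_m(A)/w)|\le8\ell\eta/w\le1/2$. Therefore
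$$|w'_m(A)-w_m(A)|\le16\ell\eta\lesssim\zeta.\tag{11}$$

**(vi) The sign of the remainder.** Expand $\mu'(S)-\mu(S)$ using (2). Sets of size less than $d$ contribute $O(\eta)$. By steps (iii) and (iv), larger sets that are not pure contribute $O(\zeta)$. For pure sets of size at least $d$, (1) lets us replace $p$ by $w_m$ at a cost of $O(\eta)$.

Group these pure sets by their $d$ smallest items, as in the proof of Bonferroni's inequalities:
$$\sum_{\substack{A\subseteq S\cap\mathcal N_m\\|A|\ge d}}(-1)^{|A|+1}w_m(A)=(-1)^{d+1}\sum_{\substack{A\subseteq S\cap\mathcal N_m\\|A|=d}}w_m(A)\,\pi_A,\qquad\pi_A=\prod_{\substack{k\in S\cap\mathcal N_m\\k>\max A}}(1-\theta_{km}).$$
The same identity holds under $\lambda'$. For strong $A$, (7) and (11) give $w'_m(A)\pi'_A-w_m(A)\pi_A=O(\zeta)$. For weak $A$, we have $w_m(A)=O(\zeta)$ by definition. Thus
$$\mu'(S)-\mu(S)=(-1)^{d+1}\sum_m\ \sum_{A\subseteq S\cap\mathcal N_m\text{ weak}}w'_m(A)\,\pi'_A+O(\zeta).\tag{12}$$
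Every summand is nonnegative, which proves (a). For weak $A$ we have $w'_m(A)\le p'(A)\lesssim\zeta+|\delta(A)|$, which proves the first claim of (b).

Finally, suppose that $\eta\le\varepsilon$ and that $A$ is heavy and weak. Take $A^\circ$ from (C5). For every item $k$ of $A$ or $A^\circ$, (1) gives
$$w'_m(k)\in[p(k)-2\varepsilon,\ p(k)+\varepsilon]\subseteq[p(k)/3,\ 4p(k)/3].$$
Since $w'_m(A)=(\phi'_m)^{1-d}\prod_{k\in A}w'_m(k)$, and likewise for $A^\circ$, we get $w'_m(A)\le2\cdot4^d\,w'_m(A^\circ)$. The set $A^\circ$ is known and weak, so $w'_m(A^\circ)\lesssim\zeta$. Heavy sets therefore contribute $O(\zeta)$ to (12), which completes (b). ∎

### A.3 Bounding the Regret

**(i) The good event.** While $\lambda\in\mathcal C$, every measurement uses a valid bound $v\ge p(j)\ge\nu(j|B)$. For large $C_1$, Bernstein's inequality shows that the measurement removes $\lambda$ with conditional probability at most $T^{-2}$. There are at most $T$ measurements. So $\lambda$ stays in $\mathcal C$ with probability at least $1-1/T$, and the opposite event adds at most 1 to the regret. We work on the good event. The final rounds in line 1 of the algorithm also add at most 1.

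**(ii) The cost of an episode.** We claim that a list probed at level $\gamma$ satisfies $\mu^\star-\mu(S)\le4\gamma$. For the first probe of an episode,
$$\mu^\star-\mu(S)\le U_0-\mu(S)\le W(S)\le2\gamma.$$
After a full probe at level $\gamma$, (2) gives $W(S)\le2^L\eta\le\gamma$. If line 5 continues, then $U(S)\ge U_0-\gamma$, so $U_0-\mu(S)\le2\gamma$. This is four times the next level, which proves the claim.

A full probe at level $\gamma$ thus incurs regret $O(K^2\log(T)/\gamma)$. Light probes occur only at orders $d\ge3$, where $\eta<\varepsilon^{d-1}\le\varepsilon$. Each of them incurs regret $O(\varepsilon K^2\log(T)/\gamma)$.

Let $\gamma_0$ be the level in $[g,2g)$. Then $d(\gamma_0)\le r+1$. Call an episode *costly* if its list has $\mu^\star-\mu(S)>4\gamma_0$. The other episodes contribute at most $8gT\,\mathbf 1[\Delta\le8g]$ in total.

A costly episode uses only levels above $\gamma_0$, so its order is at most $r+1$. Summing a geometric series bounds its regret by $O(K^2\log(T)/g)$, with an extra factor $\varepsilon$ if it consists of a light probe. At most one episode is unfinished at time $T$, so it suffices to count finished ones.

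**(iii) The number of costly episodes.** Fix a level $\gamma>\gamma_0$, with accuracy $\eta$ and order $d$. If $d\le L$, apply Proposition A.1 to the sequence of lists fully probed at level $\gamma$. An episode makes at most one such probe. At the start of that episode, every instance in $\mathcal C$ satisfies the hypothesis on known sets. Choose $C_0$ so large that the $O(\zeta)$ bounds below are at most $K\eta/2=\gamma/2$.

*Order $d=L+1$.* Then $r=L$. Each list is probed at most once at level $\gamma$, since $W(S)\le\gamma$ afterwards. This gives at most $N^L=D_r$ episodes.

*Odd order $d\le L$.* There are at most $N^d$ light probes at level $\gamma$, and $\varepsilon N^d\le D_{d-1}\le2D_r$.

Suppose that a full probe occurs at an index that is not exceptional in Proposition A.1. All singletons of $S$ are known and $\eta\le\varepsilon$, so every item of $S$ with $p(k)<3\varepsilon$ is light. By line 4, every $d$-subset containing such an item has been measured at level $\gamma$. Proposition A.1(b) then gives $|\mu'(S)-\mu(S)|\le\gamma/2$ throughout $\mathcal C$. This contradicts $W(S)>\gamma$. Hence there are $O(N^{d-1}\log(2/\eta))$ full probes, and $N^{d-1}\le D_r$.

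*Even order $d\le r$.* Count the episodes that start at level $\gamma$. At most $N^d$ of their lists contain a $d$-set that is not known. For any other list, Proposition A.1(b) contradicts $W(S)>\gamma$ unless the index is exceptional. This gives $O(N^d\log(2/\eta))$ episodes, and $N^d\le D_r$.

*Even order $d=r+1\le L$.* Count the costly episodes that end at level $\gamma$. Since $\gamma/2\ge\gamma_0$, we have $d(\gamma/2)=d$. So the episode ended because $U(S)<U_0-\gamma$. The instance $\lambda'$ that attained $U_0$ at the start of the episode therefore satisfies $\mu'(S)-\mu(S)>\gamma$. By Proposition A.1(a), the index is exceptional. This gives $O(N^r\log(2/\eta))$ episodes, and $N^r\le D_r$.

**(iv) Summation.** In every case, the episodes counted at one level have total regret
$$O\Big(D_r\,\log(N/g)\cdot\frac{K^2\log T}{g}\Big).$$
There are at most $\log_2(1/g)$ levels above $\gamma_0$, and $K\lesssim\log(N/g)$. This proves Theorem 3.1. ∎
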